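# No Gap Needed: On the Directional Bias of Stochastic Gradient Descent under Linear Overparameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

The direction from which *stochastic gradient descent* (SGD) approaches a minimum affects how well an early-stopped model generalizes. For linear regression with $n$ samples in dimension $d$, Wu et al. (2021) proved that SGD with a moderate, annealed learning rate follows the top eigendirection of the data matrix. Their theorem needs a gap between the two largest squared sample norms and $d\gtrsim n^2/\mathrm{gap}^2$, which means $d\gtrsim n^4$ for uniformly distributed norms. In this paper we remove the gap and make the dimension *linear* in $n$. For norms uniform on $[1/2,1]$, $d\gtrsim (n/\epsilon)\log(1/\epsilon)$ brings the Rayleigh quotient within a factor $1-\epsilon$ of its maximum, and this rate is optimal up to the logarithm. For arbitrary norms, $d\gtrsim n/\epsilon^2+(n\log n)/\epsilon$ suffices, and the first term is necessary. With a constant learning rate, we further show that the bias holds on most epochs down to *arbitrarily small training loss*, for any data order fixed in advance. Finally, for samples of equal norm, we identify the range of learning rates in which random reshuffling selects the top of the spectrum.

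## 1 Introduction

An overparameterized model has many parameter vectors with the same training loss, and the optimizer determines which one is returned. In linear regression, SGD and *gradient descent* (GD) have the same limit. What separates them under early stopping is the direction of the remaining error. At a given training loss, this error is smallest when it points along the top eigenvector of the data matrix.

With a small learning rate, both algorithms leave their error in the small eigenvalue directions. Wu et al. (2021) discovered that SGD with a *moderate* learning rate, followed by annealing, leaves it in the top direction instead. Luo et al. (2022) extended this *directional bias* to kernel regression.

However, both results need a Gram matrix whose off-diagonal entries are $o(1/n)$, and a learning rate at which exactly one sample is unstable. Write $\lambda_1\ge\lambda_2\ge\cdots$ for the squared sample norms. The formal theorem of Wu et al. requires $d\gtrsim n^2/(\lambda_1-\lambda_2)^2$. For the uniformly distributed norms of their simulation, this is $d\gtrsim n^4$, and the admissible learning rates form an interval of relative width $O(1/n)$. Their generalization guarantee also needs $d$ to grow polynomially in the inverse of the target loss.

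We work in the same model and make the following contributions.

1. We prove the directional bias without any gap, for a range of learning rates of constant relative width, and in dimension linear in $n$ (Theorem 1). Lower bounds show that the dimension is optimal up to logarithmic factors, both for uniform norms and in the worst case (Theorem 4).
2. We show that, with a constant moderate learning rate, the loss decays geometrically while the error stays aligned on most epochs. The required dimension does not depend on the target loss, and the data order is arbitrary (Theorem 2 and Corollary 5).
3. We find a second source of directional bias, which acts even when all samples have the same norm. As the learning rate grows, reshuffled SGD selects first the bottom of the spectrum, then the top, and then the bottom again (Theorem 3).

## 2 Preliminary

We use the model of Wu et al. (2021). The features are $x_i=\zeta_i\xi_i\in\mathbb R^d$ for $i\in[n]$, where $d>n\ge2$. The directions $\xi_i$ are i.i.d. uniform on the unit sphere and independent of the magnitudes $\zeta_i$. We condition on the magnitudes, so the numbers $\lambda_i=\|x_i\|^2$ are *arbitrary*, sorted as $\lambda_1\ge\dots\ge\lambda_n>0$.

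The labels are $y_i=w_*^\top x_i$. With $X=(x_1,\dots,x_n)$, the training loss is $L_{\mathcal S}(w)=\frac1n\|X^\top(w-w_*)\|^2$. The initialization is any fixed $w_0\ne w_*$.

Let the batch size $b$ divide $n$. An *order* is an ordered partition of $[n]$ into batches of size $b$. In epoch $k$, SGD goes through the batches $\mathcal B$ of an order and updates

$$w\leftarrow w-\frac{2\eta_k}{b}\sum_{i\in\mathcal B}x_i(x_i^\top w-y_i).\tag{SGD}$$

We write $w_k$ for the iterate after $k$ epochs. Unless stated otherwise, the orders are independent and uniform (*random reshuffling*). Hyperparameters may depend on the $\lambda_i$ but not on the $\xi_i$.

### 2.1 Measuring the direction

Let $P$ project onto the column space of $X$, and let $\gamma_1\ge\dots\ge\gamma_n$ be the eigenvalues of $K=X^\top X$. The Rayleigh quotient and the *misalignment* are

$$R(w)=\frac{\|X^\top(w-w_*)\|^2}{\|P(w-w_*)\|^2},\qquad \operatorname{mis}(w)=1-\frac{R(w)}{\gamma_1}\in[0,1],$$

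with $0/0=0$. The main theorem of Wu et al. concludes that $\operatorname{mis}(w)\le\epsilon$ for the output $w$ of SGD. We also use the mean-square quotient

$$\bar R_k=\frac{\mathbb E\big[\|X^\top(w_k-w_*)\|^2\mid K\big]}{\mathbb E\big[\|P(w_k-w_*)\|^2\mid K\big]}.$$

## 3 Warming up: Two Samples of Equal Norm

Take two unit vectors with $x_1^\top x_2=r\in(0,1)$, and let $b=1$ and $a=2\eta$. The data matrix $XX^\top$ has eigenvectors $x_1\pm x_2$ with eigenvalues $1\pm r$. In the normalized eigenbasis, one epoch multiplies the error by

$$\begin{pmatrix}\mu_+&0\\0&\mu_-\end{pmatrix}\pm\frac{a^2r\sqrt{1-r^2}}{2}\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad \mu_\pm=1-a\mp ar\Big(1-\frac a2\Big)+\frac{a^2r^2}{2}.$$

The sign of the second matrix depends on which sample comes first. Under reshuffling this matrix has mean zero, so it affects second moments only at order $r^2$. The mean acts at order $r$:

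$$\mu_+^2-\mu_-^2=4r\,a(a-1)(1-a/2)+O(r^3).$$

For small $r$, the top direction therefore dominates when $1<a<2$. The bottom direction dominates when $a<1$ or $a>2$.

This suggests viewing SGD as a power iteration for its *mean* epoch matrix, with a noise variance that is quadratic in the correlations. For $n$ samples, the role of $r$ is played by the operator norm of the off-diagonal part of $K$, which is of order $\sqrt{n/d}$. The next section makes this precise.

## 4 Main Results

Fix $A\ge2$ and $\delta\in(0,1/2)$. Throughout, $C$ and $c$ denote large and small positive constants that depend only on $A$ and $\delta$. The proofs are in Appendix B.

For a learning rate $\eta$, set

$$a=\frac{2\eta\lambda_1}{b},\qquad g=\frac{\lambda_1+\lambda_n-b/\eta}{\lambda_1}.$$

We call $\eta$ *moderate* if $1+1/A\le a\le A$ and $g>0$. The learning rates of Wu et al. lie in $(b/\lambda_1,\,b/\lambda_2)$. They are moderate with $A=2\lambda_1/\lambda_2$ and $g>\lambda_n/\lambda_1$.

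### 4.1 The directional bias without a gap

For $\epsilon\in(0,1)$, let $m_\epsilon=\#\{i:\lambda_i\ge(1-\epsilon)\lambda_1\}$ and $\kappa=\min\{g,\,1-\lambda_2/\lambda_1\}$. Define

$$d_\epsilon=\frac1\epsilon\sum_{i=1}^n\frac{1}{\epsilon+1-\lambda_i/\lambda_1},\qquad k_\epsilon=\min\Big\{\frac1\epsilon\log\frac{en}{m_\epsilon},\ \frac1\kappa\log\frac{en}{\epsilon}\Big\}.$$

We always have $n/(2\epsilon)\le d_\epsilon\le n/\epsilon^2$. The value $\kappa=0$ is allowed, with $1/0=\infty$.

**Theorem 1 (Gap-free directional bias).** *Let $\eta$ be moderate and $d\ge C\max\{d_\epsilon,\ n/g^2\}$.*

*(i) Let $Ck_\epsilon\le k_1\le cd/n$ and $k_2\ge k_1$. Run SGD with $\eta_k=\eta$ for $k\le k_1$, and with any $\eta_k\in(0,\frac{b}{2\lambda_1})$ for $k_1<k\le k_2$. Put $\beta=\prod_{k_1<k\le k_2}(1-2\eta_k\lambda_1/b)$. Then, with probability at least $1-\delta$,*

$$\operatorname{mis}(w_{k_2})\le\frac{C\epsilon}{g\beta^2}.$$

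*(ii) Run SGD with $\eta_k=\eta$ throughout. Then, with probability at least $1-\delta$, $\bar R_k\ge(1-C\epsilon/g)\gamma_1$ for all $k\ge Ck_\epsilon$.*

**Remark 1.** Treat $g$ and $\beta$ as constants. An admissible $k_1$ exists once $d\gtrsim nk_\epsilon$, so $d\gtrsim d_\epsilon+nk_\epsilon$ gives misalignment $O(\epsilon)$. The table compares this with the gap condition of Wu et al., who also assume $d\ge n\,\mathrm{poly}(1/\epsilon)$.

| Sample norms | Wu et al. require | Theorem 1(i) requires |
|---|---|---|
| arbitrary | $n^2/(\lambda_1-\lambda_2)^2$ | $n/\epsilon^2+(n\log n)/\epsilon$ |
| $\zeta\sim\mathcal U[1/2,1]$, $n$ large | $n^4$ | $(n/\epsilon)\log(e/\epsilon)$ |
| constant gap | $n^2$ | $n/\epsilon+1/\epsilon^2+n\log n$ |
| all equal | not covered | $n/\epsilon^2$ |

The second row uses $m_\epsilon\asymp\epsilon n$ and $d_\epsilon\asymp(n/\epsilon)\log(e/\epsilon)$, which follow from the law of large numbers. For every fixed law of $\zeta$ and fixed $\epsilon$, the fraction $m_\epsilon/n$ stays bounded below, so $d=O(n)$ suffices.

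**Remark 2.** The annealing stage shrinks the error by about the factor $\beta$. Reaching a very small loss through annealing therefore costs dimension, as it does in Wu et al. The next theorem avoids this cost by keeping the learning rate below $b/\lambda_1$ from the start.

**Theorem 2 (Any horizon and any order).** *Run SGD with a constant $\eta$ such that*

$$(1+1/A)\lambda_1\le b/\eta\le\lambda_1+\lambda_n-\lambda_1/A,$$

*using any sequence of orders that is independent of the $\xi_i$. Let $d\ge Cn\log^2n$. For every $k\ge1$, with probability at least $1-\delta$,*

$$\frac1k\sum_{t=0}^{k-1}\operatorname{mis}(w_t)\le C\Big(\sqrt{\frac nd}+\frac1k\Big)\log n,\qquad L_{\mathcal S}(w_t)\le Ce^{-ct}L_{\mathcal S}(w_0)\ \text{ for all }t.$$

This covers cyclic passes, a single shuffle, and random reshuffling.

When all norms are equal, the whole spectrum has relative width of order $\sqrt{n/d}$. Theorem 1 then does not distinguish its two ends. The following result does.

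**Theorem 3 (Equal norms).** *Let $\lambda_i=\lambda$ for all $i$, $n\ge C$ and $d\ge Cn$. Run SGD with a constant $\eta$ such that $a\le A$ and $|\omega|\ge1/A$, where*

$$\omega=a(a-1)\Big(1-\frac{a(n-b)}{2(n-1)}\Big).$$

*Put $\gamma_*=\gamma_1$ if $\omega>0$, and $\gamma_*=\gamma_n$ if $\omega<0$. With probability at least $1-\delta$, we have $\gamma_1-\gamma_n\ge c\lambda\sqrt{n/d}$ and*

$$|\bar R_k-\gamma_*|\le C\lambda\Big(\frac nd+\frac{\log n}{k}\Big)\quad\text{for all }k\ge2.$$

*For each $k$ with $\log n\le k\le cd/n$, the same bound holds for $|R(w_k)-\gamma_*|$ with probability at least $1-\delta$.*

**Remark 3.** An error of $n/d$ is small compared with the width $\sqrt{n/d}$. Thus, away from the endpoints, SGD selects the top of the spectrum exactly when

$$\frac{b}{2\lambda}<\eta<\frac b\lambda\cdot\frac{n-1}{n-b}.$$

For $b=1$, every individual step in this range is stable. The bias therefore needs neither a longest sample nor an unstable one.

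### 4.2 Sharpness of the dimension

**Theorem 4 (Lower bounds).** *Let $n\ge C$ and $k\ge1$.*

*(i) Let $\lambda_i=\lambda$ for all $i$, $b=1$, and use the constant moderate rate $\eta=1/\lambda$. Then $\operatorname{mis}(w_k)\ge c\sqrt{n/d}$ with probability at least $1-\delta$.*

*(ii) Let $d\ge Cn$, $b\le n/2$ and $\lambda_n\ge\lambda_1/A$. Suppose at least $n/A$ indices satisfy $\lambda_i\le(1-1/A)\lambda_1$. If $1/A\le2\eta_k\lambda_1/b\le A$, then $\operatorname{mis}(w_k)\ge cn/d$ with probability at least $c$, whatever the earlier learning rates were.*

Part (i) shows that the term $n/\epsilon^2$ for arbitrary norms cannot be reduced. Part (ii) applies to $\zeta\sim\mathcal U[1/2,1]$ at every moderate learning rate. Hence the second row of the table is optimal up to the factor $\log(e/\epsilon)$.

### 4.3 Consequences for generalization

The test loss is proportional to $\|w-w_*\|^2$, and both SGD and GD stay in $w_0+\operatorname{range}(X)$. Their *estimation error* $\Delta(w)$, the test loss minus its minimum over this set, is thus proportional to $\|P(w-w_*)\|^2=nL_{\mathcal S}(w)/R(w)$.

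Following Wu et al., let $\Delta^*(w)$ be the least estimation error among points of this set with the same training loss as $w$. Since the maximum of $R$ is $\gamma_1$,

$$\frac{\Delta(w)}{\Delta^*(w)}=\frac{1}{1-\operatorname{mis}(w)}.\tag{1}$$

Theorem 1 therefore gives near-optimal estimation error in the dimensions of Remark 1. Theorem 2 gives it at arbitrarily small loss.

**Corollary 5.** *In the setting of Theorem 2, let $\epsilon,\alpha\in(0,1)$, $d\ge Cn\log^2n/\epsilon^2$ and $k\ge C(\epsilon^{-1}\log n+\log(1/\alpha))$. With probability at least $1-\delta$, at least $90\%$ of the epochs $t<k$ satisfy*

$$L_{\mathcal S}(w_t)\le\alpha L_{\mathcal S}(w_0)\qquad\text{and}\qquad\Delta(w_t)\le(1+\epsilon)\Delta^*(w_t).$$

By comparison, GD multiplies the $i$-th eigencomponent of the error by $1-2\eta\gamma_i/n$. For every $\eta<n/(2\gamma_1)$, its ratio in (1) tends to $\gamma_1/\gamma_n\ge\lambda_1/\lambda_n$. So the separation between SGD and GD found by Wu et al. holds in a dimension that does not depend on $\alpha$.

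## 5 Related Work

**The directional bias of SGD.** The model, the two-stage schedule and the comparison on level sets are due to Wu et al. (2021). Luo et al. (2022) bound a ratio of expectations in kernel regression. They assume that $n$ times the largest off-diagonal entry is small, and they choose the step size from the top two diagonal entries. For sampling with replacement, Steinerberger (2021) shows that randomized Kaczmarz converges along small singular vectors. Alpay and Battaglia (2026) give a version for complex SGD with a small learning rate.

**Non-small learning rates.** Nakkiran (2020) and Beugnot et al. (2022) show that GD benefits from learning rates near its own stability limit, which is of order $n/\gamma_1$ here. The window in Theorem 2 is the per-sample analogue. Smith et al. (2021) compute a second-order correction to the mean epoch of reshuffled SGD by expanding in the learning rate. Our Lemma 4 has a correction of the same type, but it expands in the sample correlations and so applies at moderate rates.

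**Shuffled relaxation methods.** An epoch of SGD is a sweep of successive over-relaxation. Oswald and Zhou (2017) derive convergence rates for shuffled sweeps from bounds on the triangular part of the Gram matrix and on its mean square. Lemma 3(a) is the classical logarithmic bound that they recall, and Lemma 3(b) is a mini-batch form of their mean-square estimate.

**Products of random matrices.** We follow Jain et al. (2016) in treating a long product as a single step of the power method. Gap-free analyses of Oja's algorithm include Allen-Zhu and Li (2017) and Gu et al. (2026). The latter uses an induction on partial eigenvalue sums like the one in Lemma 5(b). Dorsch and Schulz-Baldes (2019) prove alignment under rotationally invariant perturbations that exceed the local gaps. Bounding growth rates from below by subharmonicity goes back to Herman (1983) and Sorets and Spencer (1991).

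## 6 Discussions

**Batch size.** Theorems 1 and 2 depend on $\eta$ and $b$ only through $\eta/b$, in agreement with the linear scaling rule. Theorem 3 gives a correction for large batches: the upper end of the favorable range gains the factor $(n-1)/(n-b)$.

**Other data.** The proof of Theorem 1 uses only the matrix inequalities (2) below and the uniform direction of the initial error. It applies to any Gram matrix and initialization with these properties.

**Main technical difficulties.** Without a gap, the error cannot be confined to a cone around one direction. We show instead that misalignment makes its norm decay faster than it otherwise would, and then bound the norm from below. Under reshuffling, the lower bound comes from the fact that reversing an epoch transposes its matrix. A fixed order offers no such averaging. There we scale the off-diagonal part of $K$ by a complex parameter and compare with orthogonal data.

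## 7 Conclusion and Future Work

The directional bias of SGD with a moderate learning rate holds under linear overparameterization and needs no gap between sample norms. In nearly linear dimension it persists to arbitrarily small training loss.

Several questions remain. Our high-probability bound for a prescribed iterate covers $O(d/n)$ moderate epochs; beyond that, the guarantees hold in mean square or on most epochs. The lower bounds concern the end of a moderate epoch and do not address further annealing. We also do not claim that $d_\epsilon$ is necessary for every list of norms, and the logarithm for uniform norms is unresolved.

## References

- Z. Allen-Zhu and Y. Li. First efficient convergence for streaming k-PCA: a global, gap-free, and near-optimal rate. *FOCS*, 2017.
- N. Alpay and E. Battaglia. Complex stochastic gradient descent and directional bias in reproducing kernel Hilbert spaces. arXiv:2604.23017, 2026.
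- G. Beugnot, J. Mairal, and A. Rudi. On the benefits of large learning rates for kernel methods. *COLT*, 2022.
- F. Dorsch and H. Schulz-Baldes. Random perturbations of hyperbolic dynamics. *Electron. J. Probab.*, 2019.
- A. Gu, S. Kumar, K. Tian, and C. Yang. Gap-free streaming PCA beyond rank-one updates: near-optimal rates and applications to differential privacy. arXiv:2609.26508, 2026.
- M. Herman. Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2. *Comment. Math. Helv.*, 1983.
- P. Jain, C. Jin, S. Kakade, P. Netrapalli, and A. Sidford. Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. *COLT*, 2016.
- V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 2017.
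- Y. Luo, X. Huo, and Y. Mei. The directional bias helps stochastic gradient descent to generalize in kernel regression models. arXiv:2205.00061, 2022.
- R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- P. Nakkiran. Learning rate annealing can provably help generalization, even for convex problems. arXiv preprint, 2020.
- P. Oswald and W. Zhou. Random reordering in SOR-type methods. *Numer. Math.*, 2017.
- S. Smith, B. Dherin, D. Barrett, and S. De. On the origin of implicit regularization in stochastic gradient descent. *ICLR*, 2021.
- E. Sorets and T. Spencer. Positive Lyapunov exponents for Schrödinger operators with quasi-periodic potentials. *Commun. Math. Phys.*, 1991.
- S. Steinerberger. Randomized Kaczmarz converges along small singular vectors. *SIAM J. Matrix Anal. Appl.*, 2021.
- J. Wu, D. Zou, V. Braverman, and Q. Gu. Direction matters: on the implicit bias of stochastic gradient descent with moderate learning rate. *ICLR*, 2021. arXiv:2011.02538.

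## A Preliminaries

### A.1 Additional notations

After rescaling the data and the learning rates, we may assume $\lambda_1=1$. Let $\Xi=(\xi_1,\dots,\xi_n)$ and

$$D=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad F=\Xi^\top\Xi-I,\qquad E=K-D=D^{1/2}FD^{1/2},$$

$$S=K^{1/2},\qquad G=I-D,\qquad\Gamma=\gamma_1I-K,\qquad\rho=\|E\|,\qquad\tau=\sqrt{n/d}.$$

Here $\|\cdot\|$ is the operator norm. Note that $1\le\gamma_1\le1+\rho$ and $\gamma_n\ge\lambda_n-\rho$.

Given an order, let $T_{ij}=E_{ij}$ if the batch of $j$ comes strictly before the batch of $i$, and $T_{ij}=0$ otherwise. Put $p=\frac{n-b}{2(n-1)}\le\frac12$.

We write $O(x)$ for a term of norm at most $Cx$, and $\log^-x=\max\{0,-\log x\}$. "With high probability" means with probability at least $1-\delta/10$. No proof uses more than ten such events.

### A.2 Lemmas

The lemmas are proved in Appendix C.

**Lemma 1 (Reduction).** *Let $U=XS^{-1}$ and $u_k=U^\top(w_k-w_*)\in\mathbb R^n$. Then $\|u_k\|=\|P(w_k-w_*)\|$ and $nL_{\mathcal S}(w_k)=u_k^\top Ku_k$. A step on batch $\mathcal B$ multiplies $u$ by $I-a\sum_{i\in\mathcal B}Se_ie_i^\top S$. The vector $u_0$ is almost surely nonzero, rotation invariant, and independent of $K$.*

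Our conclusions do not depend on the law of $\|u_0\|$, so from now on we take $u_0\sim\mathcal N(0,I_n)$.

**Lemma 2 (The random Gram matrix).** *There are absolute constants $C_0,c_0>0$ such that the following hold.*

*(a) For diagonal $W\succeq0$, $\ \mathbb E\|W^{1/2}EW^{1/2}\|\le C_0\big(\sqrt{\|W\|\operatorname{tr}W/d}+\operatorname{tr}W/d\big)$. In particular, $\mathbb E\rho\le2C_0\tau$.*

*(b) Let $\mathcal I\subseteq[n]$ with $|\mathcal I|\ge2$. With probability at least $1-ne^{-c_0|\mathcal I|}$, every $j$ satisfies $\sum_{i\in\mathcal I}F_{ij}^2\ge c_0|\mathcal I|/d$.*

*(c) For a fixed order, $\mathbb P(\rho\le1,\ \|T\|>10\tau)\le e^{-n}$.*

*(d) For measurable $\phi\ge0$ and $z\ge1$, $\ \mathbb E\phi(E)\le z^{n(n-1)/2}\,\mathbb E\phi(zE)$.*

In the next two lemmas the data are fixed, and expectations are over a uniform order.

**Lemma 3 (The triangular part).**

*(a) Every order satisfies $\|T\|\le\lceil\log_2n\rceil\rho$.*

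*(b) $T^\top$ has the same law as $T$, $\ \mathbb ET=pE$, and $\mathbb E\|Ty\|^2\le p\rho^2\|y\|^2$ for all $y\in\mathbb R^n$.*

*(c) If $n\ge5$ and $b\le n/2$, then $\operatorname{Var}((Ty)_i)\ge\frac1{12}\sum_jE_{ij}^2y_j^2$.*

**Lemma 4 (One epoch).** *An epoch multiplies $u$ by $M=I-aSQS$, where $Q=(I+aT)^{-1}$. The matrices $M^\top$ and $M$ have the same law. If $\rho\le1$ and $a\rho\le1/2$, then $\|Q\|\le2$ and $\bar M:=\mathbb EM=I-a\tilde K$, where $\tilde K$ is symmetric and*

$$\|\tilde K-K+ap\,SES\|\le2a^2\rho^2.$$

*Moreover, for all $u$,*

$$\mathbb E\|(M-\bar M)u\|^2\le\mathbb E\|(M-I+aK)u\|^2\le8a^4\rho^2\|u\|^2.$$

**Lemma 5 (Many epochs).** *Let $M_1,M_2,\dots$ be i.i.d. copies of a bounded random $n\times n$ matrix $M$ that has the same law as $M^\top$. Suppose $\bar M=\mathbb EM$ has norm $1$, and $N=M-\bar M$ satisfies $\mathbb EN^\top N\preceq s^2I$. Put $\Phi_k=M_k\cdots M_1$, $Y=I-\bar M^2$, and*

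$$Z_k=\mathbb E\|\Phi_k\|_F^2,\qquad\bar Z_k=\operatorname{tr}\bar M^{2k},\qquad q_k=\frac{\mathbb E\operatorname{tr}(\Phi_k^\top Y\Phi_k)}{Z_k}.$$

*(a) $Z_k\ge\bar Z_k\ge1$. For even integers $0\le i<j\le k$, $\ q_k\le2s^2+\frac{2}{j-i}\log\frac{Z_i}{Z_j}$.*

*(b) If $\bar Z_k\ge ne^{-k}$, then $Z_k\le e^{3ks^2}\bar Z_k$.*

*(c) Suppose $\bar Z_k\ge ne^{-k}$ and $ks^2\le\delta'/100$ for some $\delta'\in(0,1)$. Let $u_k=\Phi_ku_0$ with an independent $u_0\sim\mathcal N(0,I)$. With probability at least $1-\delta'$, we have $u_k\neq0$ and $u_k^\top Yu_k\le400(\delta')^{-3}q_k\|u_k\|^2$.*

**Lemma 6 (Small values of polynomials).** *Let $f$ be a polynomial with $f(0)=1$ and $|f(z)|\le e^\Lambda$ for complex $|z|\le8$. There is an absolute constant $C_0$ such that every interval $J\subseteq[1,2]$ satisfies*

$$\frac1{|J|}\int_J\log^-|f(z)|\,dz\le C_0\Lambda\log\frac e{|J|}.$$

## B Proofs of the Theorems in the Main Text

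### B.1 Proof of Theorem 1

Since $g<2$, both claims are trivial unless $\epsilon\le c$. We assume this.

**Step 1: the data.** Apply Lemma 2(a) with $W=I$ and with $W=(G+\epsilon I)^{-1}$. The second matrix has norm $1/\epsilon$ and trace $\epsilon d_\epsilon$. By Markov's inequality and $d_\epsilon\ge n/(2\epsilon)$, with high probability

$$\rho\le C\tau,\qquad\rho^2\le\epsilon,\qquad\rho\le c_1g,\qquad\pm E\preceq c_1(G+\epsilon I).\tag{2}$$

The constant $c_1\le1/(4A)$ can be made as small as we wish by enlarging the constant in the assumption on $d$. Fix such a $K$. Then $a\rho\le1/2$, so Lemma 4 applies.

**Step 2: comparing $K$ and $\tilde K$.** From $K=I-G+E$ and (2), we get $0\le\gamma_1-1\le c_1\epsilon$. Since $\Gamma=(\gamma_1-1)I+G-E$,

$$\tfrac12(G+\epsilon I)\preceq\Gamma+\epsilon I\preceq2(G+\epsilon I).\tag{3}$$

The matrix $S$ commutes with $\Gamma$, and $S^2\preceq2I$. Hence

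$$\pm SES\preceq2c_1S(\Gamma+\epsilon I)S\preceq4c_1(\Gamma+\epsilon I).$$

Lemma 4 and $4c_1ap\le1/2$ now give $\pm(\tilde K-K)\preceq\frac12\Gamma+C\epsilon I$. Equivalently,

$$\tfrac12\Gamma-C\epsilon I\preceq\gamma_1I-\tilde K\preceq\tfrac32\Gamma+C\epsilon I.$$

Let $\tilde\gamma_1\ge\dots\ge\tilde\gamma_n$ be the eigenvalues of $\tilde K$. Comparing smallest eigenvalues shows $|\gamma_1-\tilde\gamma_1|\le C\epsilon$. Therefore

$$\tfrac12\Gamma-C\epsilon I\preceq\tilde\gamma_1I-\tilde K\preceq\tfrac32\Gamma+C\epsilon I.\tag{4}$$

**Step 3: the dominant end of $\bar M$.** Lemma 4 gives $\tilde K=D+O(\rho)$. For small $c_1$, it follows that

$$\tilde\gamma_1+\tilde\gamma_n-2/a\ge g-C\rho\ge g/2.$$

Hence $\mu:=\|\bar M\|=a\tilde\gamma_1-1$, and $\mu\in[1/(2A),2A]$. We apply Lemma 5 to $M/\mu$, with $s^2=8a^4\rho^2/\mu^2\le C\min\{\epsilon,n/d\}$. Here

$$Y=I-\frac{\bar M^2}{\mu^2}=\frac{a^2}{\mu^2}\big(\tilde\gamma_1I-\tilde K\big)\Big(\tilde\gamma_1I+\tilde K-\frac2aI\Big).\tag{5}$$

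The two factors commute, and the last one lies between $(g/2)I$ and $CI$. By (3) and (4),

$$\Gamma\preceq\frac CgY+C\epsilon I,\qquad Y\preceq C(G+\epsilon I).\tag{6}$$

**Step 4: the moderate stage.** We claim that every $k\ge Ck_\epsilon$ satisfies

$$q_k\le C\epsilon\qquad\text{and}\qquad\bar Z_k\ge ne^{-k}.\tag{7}$$

First suppose $k\ge\epsilon^{-1}\log(en/m_\epsilon)$. By (6), $Y_{ii}\le C\epsilon\le1/2$ for $i\le m_\epsilon$. Jensen's inequality gives, for every $j\ge1$,

$$\bar Z_j=\operatorname{tr}(I-Y)^j\ge\sum_i(1-Y_{ii})^j\ge m_\epsilon e^{-C\epsilon j}.$$

Thus $j^{-1}\log(n/\bar Z_j)\le C\epsilon\le1$ for all $j\ge k/2$. Apply Lemma 5(a) with $i=0$ and with $j$ the largest even integer not exceeding $k$. Since $Z_0=n$, this proves (7).

Otherwise, $k\ge C\kappa^{-1}\log(en/\epsilon)$. We may assume $\kappa\ge C_2\epsilon$ for a large constant $C_2$, because for smaller $\kappa$ the first case applies once $C\ge C_2$. By (3) and (4), $\tilde\gamma_1I-\tilde K\succeq G/4-C\epsilon I$. Hence $\tilde\gamma_1-\tilde\gamma_2\ge\kappa/8$.

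On each eigenvector of $\tilde K$ other than the first, both factors in (5) are at least $\kappa/8$, and their sum is $2\mu/a$. The corresponding eigenvalue of $Y$ is therefore at least $c\kappa$.

Choose an even $i\in[k/4,k/2]$. Then $i\ge\log n$ and $\bar Z_i\le1+ne^{-c\kappa i}\le1+\epsilon$. Lemma 5(b) gives $\log Z_i\le3is^2+\epsilon$. Lemma 5(a) with $j=2i$ then gives $q_k\le8s^2+\epsilon$. Also $\bar Z_k\ge1\ge ne^{-k}$, so (7) holds.

By (6) and (7), $\gamma_1-\bar R_k\le Cq_k/g+C\epsilon\le C\epsilon/g$. This proves (ii).

If $k_1\le cd/n$, Lemma 5(c) applies too. With high probability, the unit vector $u=u_{k_1}/\|u_{k_1}\|$ then satisfies

$$u^\top\Gamma u\le C\epsilon/g.\tag{8}$$

**Step 5: the annealing stage.** Condition on $u$. Let $M'_1,\dots,M'_\ell$ be the remaining epoch matrices, with parameters $a_t\in(0,1)$. Each step is a contraction, because $0\preceq\sum_{i\in\mathcal B}Se_ie_i^\top S\preceq K\preceq2I$.

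Put $\Psi=M'_\ell\cdots M'_1$ and $\beta_t=\prod_{j\le t}(1-a_j)$. Telescoping gives

$$\Psi-\beta I=\sum_{t=1}^\ell\beta_{t-1}M'_\ell\cdots M'_{t+1}\big(M'_t-(1-a_t)I\big).$$

By Lemma 4,

$$\mathbb E\|(M'_t-(1-a_t)I)u\|\le a_t\big(\|(K-I)u\|+3\rho\big).$$

Moreover, $\sum_t\beta_{t-1}a_t\le1$ and $\|(K-I)u\|\le\sqrt{2u^\top\Gamma u}+\epsilon$. By (2), (8) and Markov's inequality, with high probability

$$\|\Psi u-\beta u\|\le C\sqrt{\epsilon/g}.$$

If the right side exceeds $\beta/2$, claim (i) is trivial. Otherwise $\|\Psi u\|\ge\beta/2$ and $\|\Gamma^{1/2}\Psi u\|\le C\sqrt{\epsilon/g}$. Hence

$$\operatorname{mis}(w_{k_2})\le\frac{\|\Gamma^{1/2}\Psi u\|^2}{\|\Psi u\|^2}\le\frac{C\epsilon}{g\beta^2}.\qquad\blacksquare$$

### B.2 Proof of Theorem 2 and Corollary 5

Condition on the orders, and let $T_t=T_t(E)$ be the triangular part for epoch $t$. The assumptions give $g\ge1/A$, $\lambda_n\ge2/A$, and

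$$\mu:=\|I-aD\|=a-1\in[c,1-c].$$

Let $v_t=S^{-1}u_t$. By Lemma 4, $v_t=B_t(E)v_{t-1}$, where

$$B_t(E)=(I+aT_t)^{-1}\big(I-aD-a(E-T_t)\big).$$

Because $T_t$ is nilpotent and linear in $E$, the matrix $B_t(E)$ is a polynomial in the entries of $E$.

**Step 1: a good set.** Let $\mathcal G$ be the set of real symmetric matrices $E$ with zero diagonal such that

$$\|E\|\le C_1\tau,\qquad\frac1k\sum_{t=1}^k\|T_t(E)\|\le C_1\tau.$$

With high probability $\rho\le C\tau\le1$. On this event, Lemmas 2(c) and 3(a) bound the expectation of each $\|T_t\|$ by $10\tau+Ce^{-n}\tau\log n\le C\tau$. By Markov's inequality, $E\in\mathcal G$ with high probability if $C_1$ is large.

Let $E\in\mathcal G$ and let $z$ be complex with $|z|\le8$. Lemma 3(a) and $d\ge Cn\log^2n$ give $\|zaT_t\|\le1/2$ for every $t$. Hence

$$\|B_t(zE)-(I-aD)\|\le C(\tau+\|T_t\|)\le C\tau\log n.\tag{9}$$

In particular, $\|B_t(E)\|\le1-c$. Since $nL_{\mathcal S}(w_t)=\|Kv_t\|^2$ and $I/A\preceq K\preceq2I$, the bound on the loss follows.

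**Step 2: misalignment forces faster decay.** Let $\chi_t=v_t^\top Gv_t/\|v_t\|^2$. Step 3 will show that $v_k\ne0$ with high probability, so these are defined for $t\le k$. By Cauchy–Schwarz,

$$R(w_t)=\frac{v_t^\top K^2v_t}{v_t^\top Kv_t}\ge\frac{v_t^\top Kv_t}{\|v_t\|^2}\ge1-\chi_t-\rho.$$

Thus $\operatorname{mis}(w_t)\le\chi_t+2\rho$. Next,

$$\mu^2I-(I-aD)^2=a^2G\big(I+D-\tfrac2aI\big)\succeq a^2gG.$$

Together with (9), this gives

$$\|v_t\|^2\le\mu^2\|v_{t-1}\|^2\exp\big(-c\chi_{t-1}+C(\tau+\|T_t\|)\big).$$

Multiplying over $t\le k$, we obtain for $E\in\mathcal G$

$$\sum_{t<k}\operatorname{mis}(w_t)\le C\Big(Ck\tau+\log\frac{\mu^k\|v_0\|}{\|v_k\|}\Big).\tag{10}$$

**Step 3: the decay cannot be much faster than $\mu^k$.** Define the polynomial

$$f_E(z)=(1-a)^{-k}\,e_1^\top B_k(zE)\cdots B_1(zE)\,e_1.$$

Then $f_E(0)=1$ and $f_{zE}(1)=f_E(z)$. For $E\in\mathcal G$, (9) gives $|f_E(z)|\le e^{Ck\tau}$ on $|z|\le8$.

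Let $\phi(E)=\mathbf 1\{E\in\mathcal G\}\log^-|f_E(1)|$ and $J=[1,1+n^{-2}]$. For $z\in J$, the condition $zE\in\mathcal G$ implies $E\in\mathcal G$. Lemmas 2(d) and 6 therefore give

$$\mathbb E\phi(E)\le\frac e{|J|}\int_J\mathbb E\phi(zE)\,dz\le e\,\mathbb E\Big[\frac{\mathbf 1\{E\in\mathcal G\}}{|J|}\int_J\log^-|f_E(z)|\,dz\Big]\le Ck\tau\log n.$$

So $\phi(E)\le Ck\tau\log n$ with high probability.

Given $E\in\mathcal G$, the variable $e_1^\top v_k=e_1^\top B_k\cdots B_1S^{-1}u_0$ is a centered Gaussian. Its standard deviation is at least $\mu^k|f_E(1)|/\sqrt2$. With high probability, we thus have $\|v_k\|\ge c\mu^k|f_E(1)|$ and $\|v_0\|\le C\sqrt n$.

The logarithm in (10) is therefore at most $C(k\tau+1)\log n$. This proves Theorem 2.

For Corollary 5, the assumptions make the average misalignment at most $\epsilon/40$. At most $5\%$ of the epochs then have $\operatorname{mis}(w_t)>\epsilon/2$. By the geometric decay, at most $5\%$ have loss above $\alpha L_{\mathcal S}(w_0)$. Apply (1) to the remaining epochs. $\blacksquare$

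### B.3 Proof of Theorem 3

Here $D=I$ and $E=F$. By Lemma 2(a,b), with high probability $\rho\le C\tau$ and $\operatorname{tr}E^2\ge c_0n\tau^2$.

The matrix $((\gamma_1-1)I-E)(E+\rho I)$ is positive semidefinite. Taking its trace and using $\operatorname{tr}E=0$ gives

$$\gamma_1-1\ge\frac{\operatorname{tr}E^2}{n\rho}\ge c\tau.\tag{11}$$

This step needs only $d>n\ge C$. Since $\gamma_n\le1$, it proves the bound on $\gamma_1-\gamma_n$.

Now use $d\ge Cn$. Since $SES=E+E^2$, Lemma 4 gives

$$\bar M=(1-a)I-a(1-ap)E+O(\rho^2),\qquad\bar M^2=(a-1)^2I+2\omega E+O(\rho^2).$$

The assumption on $\omega$ implies $|a-1|\ge c$. Hence $\mu=\|\bar M\|\in[c,C]$, and

$$\mu^2=(a-1)^2+2\omega(\gamma_*-1)+O(\rho^2).$$

For $Y=I-\bar M^2/\mu^2$, this yields $\mu^2Y=2\omega(\gamma_*I-K)+O(\rho^2)$. Consequently,

$$|u^\top(\gamma_*I-K)u|\le C\big(u^\top Yu+\tau^2\|u\|^2\big)\quad\text{for all }u.$$

Apply Lemma 5(a) to $M/\mu$, with $s^2\le C\tau^2$, $i=0$ and $j$ the largest even integer not exceeding $k$. It gives $q_k\le C\tau^2+4(\log n)/k$, which proves the bound on $\bar R_k$.

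If $\log n\le k\le cd/n$, then $\bar Z_k\ge1\ge ne^{-k}$ and $ks^2$ is small. Lemma 5(c) then gives the bound on $R(w_k)$. $\blacksquare$

### B.4 Proof of Theorem 4

**(i)** Here $a=2$, so every step is a reflection. Given $K$, the vector $u=u_k/\|u_k\|$ is therefore uniform on the sphere. Since $\operatorname{tr}E=0$,

$$\mathbb E\big[(u^\top Eu)^2\mid K\big]=\frac{2\operatorname{tr}E^2}{n(n+2)}\le\frac{2\rho^2}n.$$

So $R(w_k)\le1+C\tau/\sqrt n$ with high probability. Combine this with (11) and $\gamma_1\le1+C\tau\le C$.

**(ii)** Let $\mathcal I=\{i:\lambda_i\le1-1/A\}$. By Lemma 2(a,b), the event

$$\Omega=\Big\{\rho\le C\tau,\ \ \sum_{i\in\mathcal I}E_{ij}^2\ge c\tau^2\text{ for all }j\Big\}$$

has probability at least $1/2$. On $\Omega$, Lemma 4 applies to epoch $k$, and $\gamma_n\ge1/(2A)$.

Let $u=u_{k-1}/\|u_{k-1}\|$, or any unit vector if $u_{k-1}=0$, and put $y=Su$. Draw two independent orders for epoch $k$, with matrices $T,Q,M$ and $T',Q',M'$. Set

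$$h=(T-T')y,\qquad V=\sum_{i\in\mathcal I}h_i^2.$$

Conditioning on the data and on $u$, Lemma 3(c) and $\|y\|^2\ge\gamma_n$ give $\mathbb E[V\mathbf 1_\Omega]\ge c\tau^2$.

Let $\Omega'=\Omega\cap\{\|T\|,\|T'\|\le10\tau\}$. By Lemma 2(c), $\mathbb P(\Omega\setminus\Omega')\le2e^{-n}$. By Lemma 3(a), $V\le C\tau^2\log^2n$ on $\Omega$. Hence $\mathbb E[V\mathbf 1_{\Omega'}]\ge c\tau^2$ for $n\ge C$. Since $V\le C\tau^2$ on $\Omega'$, the event $\Omega'\cap\{V\ge c\tau^2\}$ has probability at least $c$.

On this event $Q,Q'=I+O(\tau)$, so

$$(M-M')u=a^2SQ(T-T')Q'y=a^2Sh+O(\tau^2).$$

Since $\Gamma\succeq G-\rho I$,

$$\|\Gamma^{1/2}Sh\|^2\ge\gamma_nh^\top\Gamma h\ge\gamma_n(V/A-C\tau^3)\ge c\tau^2.$$

For $d\ge Cn$, it follows that $\|\Gamma^{1/2}(M-M')u\|\ge c\tau$. So one of $\|\Gamma^{1/2}Mu\|$ and $\|\Gamma^{1/2}M'u\|$ is at least $c\tau/2$. As $\|M\|,\|M'\|\le C$ and $\gamma_1\le2$, one of the two outputs has misalignment at least $c\tau^2$. The two outputs have the same law, which proves the claim. $\blacksquare$

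## C Proofs of the Auxiliary Lemmas

### C.1 Proof of Lemma 1

Almost surely $K$ is invertible, $X=US$, $U^\top U=I$ and $UU^\top=P$. These identities give the algebraic claims.

Let $H$ be an independent Haar orthogonal matrix on $\mathbb R^d$. Replacing $X$ by $HX$ preserves its law and leaves $K$ unchanged. It replaces $u_0$ by $U^\top H^\top(w_0-w_*)$. Given $X$, this is the image of a uniform vector on a fixed sphere under $n$ orthonormal functionals. Its law is rotation invariant, has no atom at $0$, and does not depend on $X$. $\blacksquare$

### C.2 Proof of Lemma 2

**(a)** Since $D$ commutes with $W$ and $\|D\|=1$, it suffices to treat $F$. Multiply the columns of $\Xi$ by independent $\chi_d$ variables to obtain a standard Gaussian matrix $Z$. Then

$$\mathbb E[Z^\top Z/d-I\mid\Xi]=\frac{(\mathbb E\chi_d)^2}{d}F,\qquad(\mathbb E\chi_d)^2\ge d-1\ge d/2.$$

By Jensen's inequality, $\mathbb E\|W^{1/2}FW^{1/2}\|\le2\mathbb E\|\hat W-W\|$, where $\hat W$ is the empirical covariance of $d$ independent $\mathcal N(0,W)$ vectors. Koltchinskii and Lounici (2017) prove that $\mathbb E\|\hat W-W\|$ is at most an absolute constant times $\|W\|(\sqrt{r/d}+r/d)$, where $r=\operatorname{tr}W/\|W\|$. This is the claim.

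**(b)** Given $\xi_j$, the variables $F_{ij}$ with $i\neq j$ are independent, with $\mathbb EF_{ij}^2=1/d$ and $\mathbb EF_{ij}^4\le3/d^2$. By Paley–Zygmund, each satisfies $F_{ij}^2\ge1/(2d)$ with probability at least $1/12$. Apply Hoeffding's inequality to the number of such $i\in\mathcal I\setminus\{j\}$, and take a union bound over $j$.

**(c)** For fixed unit vectors $y$ and $z$, write

$$y^\top Tz=\sum_iy_i\,x_i^\top h_i,\qquad h_i=\sum_{j\text{ in a batch before that of }i}z_jx_j.$$

If $\rho\le1$, then $\|h_i\|\le\sqrt2$. On that event we may replace $h_i$ by $h_i\mathbf 1\{\|h_i\|\le\sqrt2\}$.

Reveal the samples in their order of use, and apply $\mathbb Ee^{\xi^\top h}\le e^{\|h\|^2/(2d)}$ at each step. The truncated sum is sub-Gaussian with variance proxy $2/d$. It therefore exceeds $5\tau$ with probability at most $e^{-25n/4}$.

Take a union bound over $y$ and $z$ in a $1/4$-net of the sphere with at most $9^n$ points. The norm $\|T\|$ is at most twice the maximum over the net, and $81^ne^{-25n/4}\le e^{-n}$.

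**(d)** The $n(n-1)/2$ entries of $F$ above the diagonal have a density proportional to $\det(I+F)^{(d-n-1)/2}\,\mathbf 1\{I+F\succ0\}$ (Muirhead, 1982, Section 5.1).

When $I+F\succ0$, the function $t\mapsto\log\det(I+tF)$ is concave on $[0,1]$. Its derivative at $0$ is $\operatorname{tr}F=0$, so it is nonincreasing. Since $d\ge n+1$ and $E$ is an invertible linear image of $F$, the density $\psi$ of $E$ satisfies $\psi(E/z)\ge\psi(E)$ for $z\ge1$. Hence

$$\mathbb E\phi(zE)=z^{-n(n-1)/2}\int\phi(E)\psi(E/z)\,dE\ge z^{-n(n-1)/2}\,\mathbb E\phi(E).\qquad\blacksquare$$

### C.3 Proof of Lemma 3

**(a)** Split the list of batches into two halves. Then $T$ is the direct sum of the triangular parts of the two halves, plus one submatrix of $E$. The submatrix has norm at most $\rho$. Recursing at most $\lceil\log_2n\rceil$ times gives the bound.

**(b)** Reversing the order transposes $T$. A given $j\neq i$ precedes $i$ with probability $p$, so $\mathbb ET=pE$.

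Let $p_2\le p$ be the probability that two given other indices both precede $i$, with $p_2=0$ if $n=2$. Since $E_{ii}=0$,

$$\mathbb E(Ty)_i^2=p_2(Ey)_i^2+(p-p_2)\sum_jE_{ij}^2y_j^2.\tag{12}$$

Sum over $i$, and use $\|Ey\|\le\rho\|y\|$ and $\sum_iE_{ij}^2\le\rho^2$.

**(c)** The number $m$ of indices preceding $i$ is uniform on $\{0,b,\dots,n-b\}$. Thus

$$p_2=\frac{\mathbb E[m(m-1)]}{(n-1)(n-2)}=\frac{(n-b)(2n-b-3)}{6(n-1)(n-2)},\qquad p-p_2=\frac{(n-b)(n+b-3)}{6(n-1)(n-2)}.$$

The first formula gives $p_2\ge p^2$ when $n+b\ge6$. The second gives $p-p_2\ge1/12$ when $b\le n/2$. Subtract $p^2(Ey)_i^2$ from (12). $\blacksquare$

### C.4 Proof of Lemma 4

Let $u$ be the iterate at the start of the epoch. Let $r_i$ be the inner product of $Se_i$ with the iterate just before the batch of $i$. Then $r=Su-aTr$, and the epoch ends at $u-aSr$. This gives $M=I-aSQS$. By Lemma 3(b), $M^\top$ has the same law as $M$, so $\tilde K=S(\mathbb EQ)S$ is symmetric.

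The matrix $T+T^\top$ is $E$ minus its within-batch diagonal blocks, so its norm is at most $2\rho$. Hence

$$y^\top(I+aT)y\ge(1-a\rho)\|y\|^2\ge\|y\|^2/2,$$

and $\|Q\|\le2$.

We use the identities $Q=I-aQT=I-aT+a^2TQT$. For unit vectors $y$ and $z$, Lemma 3(b) gives

$$|y^\top\mathbb E[TQT]z|\le2\sqrt{\mathbb E\|T^\top y\|^2\;\mathbb E\|Tz\|^2}\le\rho^2.$$

Together with $\mathbb ET=pE$ and $\|S\|^2\le2$, this proves the bound on $\tilde K$.

Finally, $M-I+aK=a^2SQTS$. Therefore

$$\mathbb E\|(M-I+aK)u\|^2\le8a^4\,\mathbb E\|TSu\|^2\le8a^4\rho^2\|u\|^2.$$

Centering can only decrease a second moment. $\blacksquare$

### C.5 Proof of Lemma 5

**(a)** Since $\mathbb E\Phi_k=\bar M^k$, we have $Z_k-\bar Z_k=\mathbb E\|\Phi_k-\bar M^k\|_F^2\ge0$. Also $\bar Z_k\ge\|\bar M\|^{2k}=1$.

The map $\mathcal T(B)=\mathbb E[MBM^\top]$ is self-adjoint for the trace inner product, because $M^\top$ has the same law as $M$. Moreover, $Z_t=\langle I,\mathcal T^tI\rangle$. By Cauchy–Schwarz,

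$$Z_{2t+2}=\langle\mathcal T^tI,\mathcal T^{t+2}I\rangle\le\sqrt{Z_{2t}Z_{2t+4}}.$$

So $Z_{\ell+2}/Z_\ell$ is nondecreasing over even $\ell$.

Next, $\mathbb EM^\top M\preceq(1+s^2)I-Y$ gives $Z_{t+1}\le(1+s^2-q_t)Z_t\le e^{s^2-q_t}Z_t$. Let $\ell$ be the even element of $\{k-1,k\}$, so that $\ell\ge j$. Since every $q_t$ is nonnegative,

$$\frac2{j-i}\log\frac{Z_j}{Z_i}\le\log\frac{Z_{\ell+2}}{Z_\ell}\le2s^2-q_k.$$

**(b)** Write $\sigma_1(B)\ge\dots\ge\sigma_n(B)$ for the eigenvalues of $B\succeq0$. Put $\nu_i=\sigma_i(\bar M^2)+s^2$ and $\Sigma_k=\mathcal T^kI$. We show by induction on $k$ that

$$\sum_{i\le r}\sigma_i(\Sigma_k)\le\sum_{i\le r}\nu_i^k\quad\text{for all }r\le n.\tag{13}$$

This holds for $k=0$. Suppose it holds for $k$. Von Neumann's trace inequality and summation by parts then give $\operatorname{tr}(B\Sigma_k)\le\sum_i\sigma_i(B)\nu_i^k$ for every $B\succeq0$.

For an orthogonal projection $\Pi$ of rank $r$,

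$$\operatorname{tr}(\Pi\Sigma_{k+1})=\operatorname{tr}(\bar M\Pi\bar M\,\Sigma_k)+\operatorname{tr}(\mathbb E[N^\top\Pi N]\,\Sigma_k).$$

The matrix $\bar M\Pi\bar M$ has rank at most $r$ and is at most $\bar M^2$. So the first term is at most $\sum_{i\le r}\sigma_i(\bar M^2)\nu_i^k$.

The matrix $\mathbb E[N^\top\Pi N]$ has norm at most $s^2$, and its trace is $\operatorname{tr}(\Pi\,\mathbb ENN^\top)\le rs^2$. So the second term is at most $s^2\sum_{i\le r}\nu_i^k$. Maximizing over $\Pi$ proves (13) for $k+1$.

Take $r=n$ in (13). Minkowski's inequality and $\bar Z_k\ge ne^{-k}$ give

$$Z_k^{1/k}\le\bar Z_k^{1/k}+s^2n^{1/k}\le(1+es^2)\bar Z_k^{1/k},$$

which implies (b).

**(c)** By (b), $\mathbb E\|\Phi_k-\bar M^k\|_F^2\le4ks^2\bar Z_k\le\delta'\bar Z_k/25$. So with probability at least $1-\delta'/3$,

$$\|\Phi_k\|_F^2\ge\bar Z_k/4\ge Z_k/5.$$

Given $\Phi_k\neq0$, the ratio $\|u_k\|^2/\|\Phi_k\|_F^2$ has the law of $\sum_i\alpha_i\vartheta_i^2$, where the $\vartheta_i$ are independent standard Gaussians, $\alpha_i\ge0$ and $\sum_i\alpha_i=1$. For $t>0$, the exponential Markov inequality gives

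$$\mathbb P\Big(\sum_i\alpha_i\vartheta_i^2\le t\Big)\le e^{1/2}\prod_i(1+\alpha_i/t)^{-1/2}\le\sqrt{et}.$$

With $t=(\delta')^2/(9e)$, this probability is at most $\delta'/3$.

Finally, Markov's inequality gives $u_k^\top Yu_k\le3q_kZ_k/\delta'$ with probability at least $1-\delta'/3$. On the intersection of the three events, $u_k\neq0$ and $u_k^\top Yu_k\le135e\,(\delta')^{-3}q_k\|u_k\|^2$. $\blacksquare$

### C.6 Proof of Lemma 6

This is a standard estimate of Cartan type. Let $z_j$ be the zeros of $f$ in $|z|<8$, counted with multiplicity, and put

$$h_j(z)=\log\Big|\frac{64-\bar z_jz}{8(z-z_j)}\Big|\ge0.$$

By the maximum principle, $h=\Lambda-\log|f|-\sum_jh_j$ is a nonnegative harmonic function on $|z|<8$. Evaluating at $0$ gives $h(0)+\sum_jh_j(0)=\Lambda$. In particular, at most $\Lambda/\log2$ zeros have $|z_j|<4$.

Let $|z|\le2$. Harnack's inequality on the disc of radius $4$ gives $h(z)\le3h(0)$, and $h_j(z)\le3h_j(0)$ whenever $|z_j|\ge4$. For $|z_j|<4$, we have $h_j(z)\le\log(9/|z-z_j|)$. Hence

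$$\log^-|f(z)|\le\Lambda-\log|f(z)|\le3\Lambda+\sum_{|z_j|<4}\log\frac9{|z-z_j|}.$$

The average of each summand over $J$ is at most $\log(18e/|J|)$, which proves the lemma. $\blacksquare$
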